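# Distributed quantile regression with site-specific missingness models: a log log N threshold for the site size

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-center studies, the reasons why covariates are missing usually differ between centers. We study linear quantile regression with $N$ records in total. The sites share the regression coefficient, but each has its own covariate distribution and its own logistic missingness model, with unknown intercept and slopes. We assume fixed dimensions, bounded covariates and logistic coefficients, and quadratic growth of the expected loss. The $q$ predictors of missingness take values in a cube, and their law dominates a fixed multiple of the uniform law there.

Standard theory for weights fitted site by site requires far more than $\sqrt N$ records per site. We show that the necessary and sufficient order, in the minimax sense, is $\log\log N$. We construct nonnegative, locally computed weights for which weighted quantile regression is $\sqrt N$-consistent once every site has a large enough multiple of $\log\log N$ records. Under a usual density condition the estimator is asymptotically normal, with covariance no larger than that given by the true weights. In a correctly specified model with one binary covariate, we also locate a sharp transition at $q\log_2\log N$ records per site. A constant factor above it, the error $N^{-1/2+o(1)}$ is attainable. A constant factor below it, no estimator attains any polynomial rate uniformly over the site distributions.

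**Keywords** Distributed data · Incidental parameters · Minimax lower bound · Missing covariates · Weighted quantile regression

## 1 Introduction

Large medical data sets are often assembled from many hospitals, practices or interviewers. Each source has its own habits of measuring and recording, so the chance that a record is complete depends on the patient in a way that changes from site to site. Quantile regression (QR) with incomplete covariates is commonly handled by inverse probability weighting (IPW). One estimates the probability that a record is complete and then solves a weighted quantile regression (WQR) problem [1].

Fan et al. [2] developed two distributed algorithms for this estimator, IPW-ADMM and IPW-renewable. Both fit one logistic missingness model to all sites. Those authors name differences in collection protocols as a cause of missingness, and they leave misspecification and heterogeneity across nodes for future work. The natural remedy is to fit a separate model at each site, as in the federated procedure of Vazquez et al. [3]. This creates an incidental parameter problem [4]. Weights fitted to $n$ records generally have a bias of order $1/n$, which does not average out over sites. Inference at the pooled rate $N^{-1/2}$ then requires $n\gg\sqrt N$. We ask how large the sites really have to be.

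For clustered nonresponse, weighting methods are available when only the intercept varies between clusters [5, 6]. For general incidental parameters, the panel data literature removes the bias to any fixed order in $1/n$ [7–9], which allows $n$ to be a small power of $N$. Functional differencing and its approximate version seek moment conditions that are free, or nearly free, of these parameters [10, 11]. For average effects in some panel models, the remaining ambiguity is known to be exponentially small in $n$ [12, 13]. These results suggest that sites should have about $\log N$ records.

We prove that exponentially smaller sites suffice, and that no further reduction in order is possible. Under Assumption 1 below, our results are as follows.

* With $A\log\log N$ records per site, for a large constant $A$, a WQR estimator with new weights is $\sqrt N$-consistent. Under an additional density condition it has a centered normal limit (Theorem 1).
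* With $n$ records per site and arbitrarily many sites, an error of $\exp\{-2^{(1+o(1))n/q}\}$ is attainable, where $q$ is the number of site-specific slopes (Theorem 2).
* In a correctly specified model with one binary covariate, this doubly exponential order cannot be improved in the worst case, even if all data are pooled (Theorem 3). The two bounds give a sharp transition at $n=q\log_2\log N$.

The weights rest on the following observation. The sufficient statistic of a logistic model is a subset sum of the predictors. Translating the set of subset sums multiplies its generating function by the odds that IPW needs. The translation cannot be carried out exactly, but the subset sums are exponentially dense, so exponentially many moments can be matched.

Several ingredients are classical. The translation identity underlies unbiased estimation in power series families [14]. The density of random subset sums was studied in [15, 16]. We obtain positive quadrature rules by the duality method of [17], and the lower bound starts from the convex hull criterion for testing [18]. To our knowledge, the resulting weights and the threshold are new.

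Section 2 presents the weights and their large-sample theory. Section 3 determines the minimal site size, and Sect. 4 concludes. The remaining proofs are in the Appendix.

## 2 The IPW-shift algorithm

There are $M$ independent sites. Site $m$ holds $n_m$ independent records $(y,x,z,R)$ with law $P_m$, and $N=\sum_m n_m$. The response $y$ and the vector $z\in[-1,1]^q$ are always observed. The covariate vector $x\in[-1,1]^p$ is completely observed when $R=1$. The vector $z$ may contain the response, fully observed covariates and auxiliary variables. Write
$$
\bar z=(1,z^T)^T,\qquad \pi(z,\gamma)=\frac1{1+e^{-\gamma^T\bar z}},\qquad \rho_\tau(s)=s(\tau-1\{s<0\}).
$$

**Assumption 1.** There are constants $B,c_0>0$ and a vector $\beta_0$ such that the following hold at every site.

(a) $P_m(R=1\mid y,x,z)=\pi(z,\gamma_m)$ for some $\gamma_m\in[-B,B]^{q+1}$.

(b) The law of $z$ is at least $c_0$ times Lebesgue measure on $[-1,1]^q$.

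(c) $E_m\{\rho_\tau(y-x^T\beta)-\rho_\tau(y-x^T\beta_0)\}\ge c_0\|\beta-\beta_0\|^2$ whenever $\|\beta-\beta_0\|\le c_0$.

Condition (c) holds under a common linear model for the $\tau$th conditional quantile, provided the designs are uniformly nondegenerate and the conditional densities are bounded below near that quantile. The laws $P_m$ are otherwise unrelated and may change with $N$. The bound $B$ is known. Throughout, $c$ and $C$ denote positive constants that depend only on $p,q,\tau$ and the constants in the assumptions.

Our estimators have the form
$$
\hat\beta\in\arg\min_\beta\sum_{i:R_i=1}W_i\,\rho_\tau(y_i-x_i^T\beta),\qquad W_i\ge0. \tag{1}
$$

### 2.1 A shift identity for the weights

Consider a block of $n$ records from one site, with parameter $\gamma$, and fix a record $j$. Let $Z=(z_i)_{i\ne j}$ and $S_j=\{i\ne j:R_i=0\}$. For a subset $S$ of the other records, put $t_S=\sum_{i\in S}\bar z_i$. Then
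$$
P(S_j=S\mid Z)=\frac{e^{-\gamma^Tt_S}}{\prod_{i\ne j}(1+e^{-\gamma^T\bar z_i})}. \tag{2}
$$
We seek nonnegative functions $\kappa(S,Z)$ and $h(S,Z,z)$ such that, for all $Z$, $z$ and $\gamma\in[-B,B]^{q+1}$,
$$
\Big|\sum_Sh(S,Z,z)e^{-\gamma^T(t_S-\bar z)}-\sum_S\kappa(S,Z)e^{-\gamma^Tt_S}\Big|\le\varepsilon\sum_S\kappa(S,Z)e^{-\gamma^Tt_S}. \tag{3}
$$
Given such a pair, define
$$
W_j=R_j\{\kappa(S_j,Z)+h(S_j,Z,z_j)\}. \tag{4}
$$

**Lemma 1.** *Let $\bar\kappa_j=E\kappa(S_j,Z)$. If (3) holds, then*
$$
|E(W_j\mid y_j,x_j,z_j)-\bar\kappa_j|\le\varepsilon\bar\kappa_j. \tag{5}
$$

*Proof.* Record $j$ is independent of $(S_j,Z)$. By (2) and (3), $Eh(S_j,Z,z)=e^{-\gamma^T\bar z}\bar\kappa_j(1+\theta)$ with $|\theta|\le\varepsilon$. Now use $\pi(z,\gamma)(1+e^{-\gamma^T\bar z})=1$. ∎

Thus the weights restore the full-data law of a site, up to a constant factor and a relative error $\varepsilon$. The factor causes no bias, because $\beta_0$ minimizes the expected loss at every site. It is essential that $\kappa$ does not depend on $z_j$.

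### 2.2 Local computation for the weights

For a block of size $n$, set
$$
D=\lceil\log N\rceil,\qquad L=nD^{2q+2},\qquad \eta=(\log n)/n.
$$
Let $\nu(Q)=\#\{S:t_S\in Q\}$. A *cell* is a set $\{k\}\times(a+[0,1/n)^q)$ with $k\in\mathbb Z$ and $a\in\mathbb R^q$. It is a *grid cell* if $a\in n^{-1}\mathbb Z^q$. Each cell is divided into $L^q$ congruent *subcells*.

A cell $Q$ is *even* if $\nu(Q)>0$ and $|L^q\nu(J)/\nu(Q)-1|\le\eta$ for each of its subcells $J$. A grid cell $Q$ is *admissible* if it is even and, for every $z\in[-1,1]^q$, the cell $Q+\bar z$ is even and
$$
\nu(Q)\le2e^{(q+1)(B+1)}\nu(Q+\bar z).
$$
Admissibility depends on $Z$ alone.

Let $\kappa(S,Z)$ be the indicator that $t_S$ lies in an admissible cell. If $t_S\in Q+\bar z$ for an admissible $Q$, put
$$
h(S,Z,z)=u_S\,\frac{\nu(Q)}{\nu(Q+\bar z)},
$$
and otherwise put $h=0$. For each admissible $Q$, the numbers $u_S$ minimize $\sum(u_S-1)^2$ subject to $|u_S-1|\le5\eta$ and
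$$
\sum_{S:\,t_S\in Q+\bar z}h(S,Z,z)\,g(t_S-\bar z)=\sum_{S:\,t_S\in Q}g(t_S) \tag{6}
$$
for all polynomials $g$ of degree at most $D$ in each of the last $q$ coordinates.

**Lemma 2.** *For $n\ge C$, these constraints are feasible, the weights (4) satisfy $0\le W_j\le C$, and (3) holds with $\varepsilon=1/N$.*

> **Algorithm 1** IPW-shift
>
> **Input:** the site data and an integer $n_*\le\min_mn_m$.
>
> 1. Each site divides its records, without looking at them, into blocks with sizes in $[n_*,2n_*)$.
> 2. For each complete record, the site computes the weight (4) from the block containing it.
> 3. The sites solve (1), for example by the ADMM iteration of [2].
>
> **Output:** $\hat\beta$.

### 2.3 Statistical property of the IPW-shift estimator

Let $\psi=x(\tau-1\{y<x^T\beta_0\})$. Writing $\pi=\pi(z,\gamma_m)$, define
$$
F_m=E_m\{\pi(1-\pi)\bar z\bar z^T\},\qquad G_m=E_m\{(1-\pi)\psi\bar z^T\},
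$$
$$
V_m=E_m(\psi\psi^T/\pi)-G_mF_m^{-1}G_m^T.
$$
The next condition is used only for the limit distribution.

**Assumption 2.** Within a fixed distance of $x^T\beta_0$, the response has a conditional density $f_m(\cdot\mid x)$ that is bounded and Lipschitz, uniformly in $m$ and $x$. With $H_m=E_m\{f_m(x^T\beta_0\mid x)xx^T\}$, the averages $\sum_mn_mH_m/N$ and $\sum_mn_mV_m/N$ converge to $H$ and $V$.

The matrix $H$ is positive definite by Assumption 1(c).

**Theorem 1.** *Let Assumption 1 hold. There is a constant $A$ such that the following hold if $A\log\log N\le n_*\le\min_mn_m$ and $n_*=o(N)$.*

*(a) For all large $N$ and $1\le t\le c_0\sqrt N$,*
$$
P\big(\|\hat\beta-\beta_0\|\ge t/\sqrt N\big)\le C/t.
$$

*(b) If Assumption 2 also holds, then*
$$
\sqrt N(\hat\beta-\beta_0)\to_d\mathcal N(0,H^{-1}VH^{-1}).
$$

**Remark 1.** WQR with the true weights has the same limit with $E_m(\psi\psi^T/\pi)$ in place of $V_m$, so its covariance is at least as large. If all sites happen to have the same law, the limit in (b) is that of centralized WQR with one fitted logistic model [1]. In that case, protection against heterogeneous mechanisms costs nothing to first order.

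**Remark 2.** The proof shows that, with probability at least $1-Ce^{-cn}$, all weights in a block are within $O(n^{-1}\log n)$ of the maximum likelihood weights for that block. This small adjustment, with a cutoff on atypical blocks, reduces the relative bias to at most $1/N$.

### 2.4 Communication and computation cost

The first stage needs no communication, and its weights serve all quantile levels. Computing one weight involves $e^{O(n)}$ subset sums and a convex quadratic program of size $e^{O(n)}$. Admissibility is a finite check, because the relevant counts are piecewise constant in $z$ with $e^{O(n)}$ pieces. When $n_*$ is of order $\log\log N$, all these sizes are bounded by powers of $\log N$. The second stage is an ordinary convex WQR problem.

## 3 The minimal site size

In this section every site has $n$ records. The constant $A$ in Theorem 1 is not optimized. A second solution of (3) gives the best constant, at some cost in variance.

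**Theorem 2.** *For $n\ge C$, there are weights of the form (4) such that, under Assumption 1, the estimator (1) satisfies*
$$
P(\|\hat\beta-\beta_0\|\ge r)\le\frac{e^{Cn^2}}{r\sqrt M}\qquad\text{whenever }\ \exp(-n^{-C}2^{n/q})\le r\le c_0.
$$

The lower limit on $r$ does not decrease as sites are added. The next theorem shows that such a limit is unavoidable.

**Theorem 3.** *Let $x=(1,v)^T$, where $v\in\{-1,1\}$ is observed only when $R=1$, and let $y$ be the first coordinate of $z$. Let $B>0$, and let $c_0$ be small enough in terms of $q$ and $\tau$. For all $M,n\ge1$ and every estimator $\tilde\beta$ based on the pooled observed data and the site labels,*
$$
\sup P\big\{\|\tilde\beta-\beta_0\|\ge\exp(-Cn^42^{n/q})\big\}\ge\tfrac12 .
$$
*The supremum is over site laws that satisfy Assumption 1 and $P_m(y\le x^T\beta_0\mid x)=\tau$.*

In particular, no estimator is uniformly consistent in this model when the site size stays bounded.

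**Corollary 1.** *Fix $\alpha\in(0,1)$ and let $N\to\infty$.*

*(a) If $n\ge(1+\alpha)q\log_2\log N$, some estimator has error $O_p\big(N^{-1/2}e^{C(\log\log N)^2}\big)$, uniformly under Assumption 1.*

*(b) If $n\le(1-\alpha)q\log_2\log N$, then in the model of Theorem 3 every estimator has error at least $\exp\{-(\log N)^{1-\alpha/2}\}$ with worst-case probability at least $1/2$.*

*Proof.* For (a), cut the sites into blocks of size $n'=\lceil(1+\alpha)q\log_2\log N\rceil$, discarding the remainders. At least $N/(2n')$ blocks remain, and $\exp(-n'^{-C}2^{n'/q})\le1/N$ for large $N$. Apply Theorem 2 to the blocks. For (b), note that $Cn^42^{n/q}\le(\log N)^{1-\alpha/2}$ for large $N$. ∎

**Remark 3.** In Theorem 3 the coordinates of $z$ other than $y$ are auxiliary variables. Suppose instead that they must all be regressors. Appending independent covariates with zero coefficients to the case $q=1$ gives the same bound with $2^n$ in place of $2^{n/q}$, so the order $\log\log N$ is still necessary. The laws used in the lower bound may have atoms and need not satisfy Assumption 2.

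## 4 Conclusion

Under Assumption 1, every site can be given its own logistic missingness model without losing the pooled rate, and the required site size is of order $\log\log N$. Only the weighting stage of distributed WQR has to change.

The results are asymptotic. The constants in our constructions are large, and we make no claim about performance at moderate sample sizes. The proofs use the logistic form, the continuous component of the law of $z$, and the fact that $\beta_0$ is common to the sites. The sharp constant in Corollary 1 concerns the rate $N^{-1/2+o(1)}$. The smallest constant that permits the exact rate $N^{-1/2}$ remains open.

## Appendix: Proofs

### A.1 Two general lemmas

**Lemma 3.** *Let $\sigma$ be a finitely supported positive measure and $\Lambda$ a linear functional on a space $\mathcal V$ of real functions. Suppose that $|\Lambda(g)-\int g\,d\sigma|\le\theta\int|g|\,d\sigma$ for all $g\in\mathcal V$. Then there is a function $u$ with $|u-1|\le\theta$ such that $\Lambda(g)=\int gu\,d\sigma$ on $\mathcal V$.*

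*Proof.* The functional $g\mapsto\Lambda(g)-\int g\,d\sigma$ is well defined on a subspace of $L^1(\sigma)$ and has norm at most $\theta$. Extend it by the Hahn–Banach theorem and represent it by an element of $L^\infty(\sigma)$. ∎

Put $d_i(b)=\rho_\tau\{y_i-x_i^T(\beta_0+b)\}-\rho_\tau(y_i-x_i^T\beta_0)$. This function is $\sqrt p$-Lipschitz and vanishes at $0$.

**Lemma 4.** *Let Assumption 1(c) hold, and let nonnegative weights satisfy (5). Suppose that $\sum_iW_id_i(b)$ is a sum of at most two processes, each a sum of independent Lipschitz random functions that vanish at $0$. Let $s^2$ bound the sum of the second moments of all the Lipschitz constants. Then, for $2\sqrt p\,\varepsilon/c_0\le r\le c_0$,*
$$
P(\|\hat\beta-\beta_0\|\ge r)\le\frac{Cs}{r\sum_i\bar\kappa_i}.
$$

*Proof.* For $\|b\|=r$, (5) and Assumption 1(c) give
$$
EW_id_i(b)\ge\bar\kappa_i(c_0r^2-\varepsilon\sqrt p\,r)\ge\bar\kappa_ic_0r^2/2.
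$$
Symmetrization and Dudley's entropy bound on a ball in $\mathbb R^p$ give
$$
E\sup_{\|b\|\le r}\Big|\sum_i\{W_id_i(b)-EW_id_i(b)\}\Big|\le Crs.
$$
By Markov's inequality, $\sum_iW_id_i$ is positive on the sphere $\|b\|=r$ except with the stated probability. Convexity then places every minimizer inside the sphere. ∎

### A.2 Proof of Lemma 2

Rescale an even cell to $[0,1]^q$, and let $\sigma$ be its normalized counting measure. Let $g$ have degree at most $D$ in each variable. The Markov and Nikolskii inequalities give
$$
\|\nabla g\|_\infty\le CD^2\|g\|_\infty\le CD^{2q+2}\|g\|_1.
$$
Hence $g$ and $|g|$ oscillate by at most $C\|g\|_1/n$ on each subcell. By evenness, their $\sigma$-integrals differ from their Lebesgue integrals by at most $(\eta+C/n)\|g\|_1\le2\eta\|g\|_1$.

Apply this to the measures $\sigma$ and $\sigma'$ of $Q$ and $Q+\bar z$. For large $n$,
$$
\Big|\int g\,d\sigma-\int g\,d\sigma'\Big|\le4\eta\|g\|_1\le5\eta\int|g|\,d\sigma'.
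$$
Lemma 3 now gives feasibility. Admissibility gives $0\le W_j\le C$.

Let $t_Q$ be the corner of $Q$. On $Q$, the function $e^{-\gamma^T(t-t_Q)}$ is bounded below and is within $C(qB/n)^{D+1}$ of its Taylor polynomial of degree $D$. Both sides of (6) integrate against positive measures of mass $\nu(Q)$. Therefore (6) holds for $g(t)=e^{-\gamma^Tt}$ up to a relative error $C(qB/n)^{D+1}\le e^{-D}\le1/N$. Summing over the admissible cells proves (3). ∎

### A.3 A local limit theorem for subset sums

Let $\Gamma=[-B-1,B+1]^{q+1}$ and $\mu(\gamma)=\sum_{i\ne j}\{1-\pi(z_i,\gamma)\}\bar z_i$.

**Lemma 5.** *Let $n\ge A\log\log N$, with $A$ and $N$ large. With probability at least $1-Ce^{-cn}$ over $Z$, the following holds for all $\gamma\in\Gamma$. There is a number $a(Z,\gamma)>0$ such that*
$$
\nu(J)=a(Z,\gamma)\,e^{\gamma^Tt}\{1+O(1/n)\}
$$
*uniformly over subcells $J$ within sup-distance $5$ of $\mu(\gamma)$ and points $t\in J$.*

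*Proof.* Given $Z$, let $T=\sum_{i\ne j}I_i\bar z_i$, where the $I_i$ are independent Bernoulli variables with means $1-\pi(z_i,\gamma)$. Let $\Sigma$ be its covariance and $\varphi$ its characteristic function. Subcells have side $\Delta=1/(nL)$. By (2), it suffices to show that $P(T\in J\mid Z)$ is positive and is the same for all the stated subcells up to a factor $1+O(1/n)$.

*Low frequencies.* By Assumption 1(b) and Hoeffding's inequality, $\sum_{i\neq j}\bar z_i\bar z_i^T\succeq cnI$ except with probability $Ce^{-cn}$. Then $cnI\preceq\Sigma\preceq CnI$ for all $\gamma\in\Gamma$. For a small constant $c_1$ and $\|\xi\|\le c_1$,
$$
\log\varphi(\xi)=i\xi^T\mu-\tfrac12\xi^T\Sigma\xi+O(n\|\xi\|^3).
$$
For $\|t-\mu\|_\infty\le6$, it follows that
$$
\big|\varphi(\xi)e^{-i\xi^Tt}-e^{-\xi^T\Sigma\xi/2}\big|\le C(\|\xi\|+n\|\xi\|^3)e^{-cn\|\xi\|^2}. \tag{7}
$$
Define
$$
\varrho(t)=(2\pi)^{-q-1}\int_{\|\xi\|\le c_1}\varphi(\xi)e^{-i\xi^Tt}\,d\xi .
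$$
Integrating (7) gives $\varrho(t)\ge cn^{-(q+1)/2}$. The Gaussian term contributes nothing to $\nabla\varrho$, by symmetry, so (7) also gives $\|\nabla\varrho(t)\|\le Cn^{-(q+3)/2}$. Hence $\varrho(t)=\varrho(\mu)\{1+O(1/n)\}$ in this range.

*High frequencies.* Write $\xi=(\xi_0,\xi')\in[-\pi,\pi]\times\mathbb R^q$. For all $\gamma\in\Gamma$,
$$
|\varphi(\xi)|\le\Phi(\xi):=\exp\Big\{-c\sum_{i\ne j}(1-\cos\xi^T\bar z_i)\Big\}.
$$
Assumption 1(b) gives
$$
E(1-\cos\xi^T\bar z)\ge c_02^q\Big(1-\cos\xi_0\prod_{l=1}^q\frac{\sin\xi_l}{\xi_l}\Big).
$$
The right side is bounded away from zero for $\|\xi\|>c_1$. So $E\Phi(\xi)\le e^{-c_2n}$ there.

Let $k_\Delta$ be a fixed smooth probability density, rescaled to have support in $[-\Delta/n,\Delta/n]^q$. Its Fourier transform satisfies
$$
\int|\hat k_\Delta|\le C(n^3D^{2q+2})^q\le e^{c_2n/2}
$$
if $A$ is large. By Markov's inequality, except with probability $e^{-c_2n/4}$,
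$$
\int_{\|\xi\|>c_1}\Phi(\xi)|\hat k_\Delta(\xi')|\,d\xi\le e^{-c_2n/4}. \tag{8}
$$

*Inversion.* Let $J=\{k\}\times J'$. Enlarge and shrink $J'$ by $\Delta/n$ on each side, and convolve the two indicators with $k_\Delta$. This gives functions $0\le g_-\le1_{J'}\le g_+$ with $\int g_\pm=\Delta^q\{1+O(1/n)\}$ and $|\hat g_\pm|\le C\Delta^q|\hat k_\Delta|$. Writing $T=(T_0,T')$, Fourier inversion and (8) give
$$
E\big[1\{T_0=k\}g_\pm(T')\mid Z\big]=\int g_\pm(s)\varrho(k,s)\,ds+O(\Delta^qe^{-c_2n/4}).
$$
Both right sides equal $\Delta^q\varrho(\mu)\{1+O(1/n)\}$. Neither exceptional event depends on $\gamma$ or $J$. ∎

### A.4 Proof of Theorem 1

Consider a block of size $n$ from site $m$. Write $\pi_i=\pi(z_i,\gamma_m)$, and let $U=\sum_i(R_i-\pi_i)\bar z_i$ be its logistic score. Let $\mathcal E$ be the event that

* the conclusion of Lemma 5 holds for every $j$ in the block,
* $\sum_i\bar z_i\bar z_i^T\succeq cnI$, and
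* $\|U\|\le c'n$, for a small constant $c'$.

Then $P(\mathcal E^c)\le Ce^{-cn}$. On $\mathcal E$, the Hessian of the log-likelihood is at most $-cnI$ on the unit ball around $\gamma_m$. So the maximum likelihood estimator $\hat\gamma$ exists, and $\|\hat\gamma-\gamma_m\|\le C\|U\|/n\le1$.

The likelihood equation is
$$
\sum_i\{1-\pi(z_i,\hat\gamma)\}\bar z_i=\sum_{i:R_i=0}\bar z_i .
$$
If $R_j=1$, the right side is $t_{S_j}$, so $\|t_{S_j}-\mu(\hat\gamma)\|_\infty\le1$. Apply Lemma 5 at $\hat\gamma$ to the grid cells containing $t_{S_j}$ and $t_{S_j}-\bar z_j$, and to all their translates by vectors $\bar z$. Both grid cells are admissible, and each satisfies $\nu(Q)/\nu(Q+\bar z)=e^{-\hat\gamma^T\bar z}\{1+O(1/n)\}$. Therefore
$$
W_j=R_j/\pi(z_j,\hat\gamma)+O(\eta)\quad\text{for all }j\text{ on }\mathcal E. \tag{9}
$$
Also $\kappa(S_j,Z)=1$ on $\mathcal E\cap\{R_j=1\}$. Since $\kappa(S_j,Z)$ is independent of $R_j$ and $P(R_j=1)\ge c$, we get $1-Ce^{-cn}\le\bar\kappa_j\le1$.

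*Part (a).* Write $W_i=R_i/\pi_i+(W_i-R_i/\pi_i)$. The first term contributes functions that are independent across records and have bounded Lipschitz constants. The second contributes functions that are independent across blocks. By (9) and the boundedness of the weights, the Lipschitz constant of a block is at most $C(n\eta+\|U\|+n1_{\mathcal E^c})$, whose second moment is $O(n)$. Lemma 4 applies with $s^2=CN$ and $\varepsilon=1/N$.

*Part (b).* Centered sums of $n$ bounded independent terms have $L^4$ norm $O(\sqrt n)$. Taylor expansion of the likelihood equation therefore gives
$$
n(\hat\gamma-\gamma_m)=F_m^{-1}U+O_{L^2}(1)\quad\text{on }\mathcal E.
$$
The gradient of $1/\pi$ with respect to $\gamma$ is $-(1-\pi)\bar z/\pi$. Expanding (9), and using boundedness off $\mathcal E$, we obtain for each block
$$
\sum_iW_i\psi_i=\sum_i\phi_i+\zeta,\qquad \phi_i=\frac{R_i\psi_i}{\pi_i}-G_mF_m^{-1}\bar z_i(R_i-\pi_i),
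$$
where $E\|\zeta\|^2\le C\log^2n$.

We have $E_m\psi=0$, because $\beta_0$ minimizes a differentiable expected loss. So the $\phi_i$ are bounded, independent and centered, with covariance $V_m$. By (5), $\|E\zeta\|\le Cn/N$. The sum of the $\zeta$ over all blocks thus has mean $O(1)$ and variance $O(Nn_*^{-1}\log^2n_*)=o(N)$. The Lindeberg theorem gives
$$
N^{-1/2}\sum_iW_i\psi_i\to_d\mathcal N(0,V).
$$

Fix $b\in\mathbb R^p$. Knight's identity [19] gives $d_i(b/\sqrt N)=-b^T\psi_i/\sqrt N+r_i$, where
$$
r_i=\int_0^{x_i^Tb/\sqrt N}\big(1\{y_i\le x_i^T\beta_0+s\}-1\{y_i\le x_i^T\beta_0\}\big)\,ds\ \ge0.
$$
By Assumption 2, $Er_i=b^TH_mb/(2N)+O(N^{-3/2})$ and $Er_i^2=O(N^{-3/2})$. By (5), $E\sum_iW_ir_i\to b^THb/2$. Independence of the blocks and $W_i\le C$ give
$$
\operatorname{Var}\sum_iW_ir_i\le C\sum_{\text{blocks}}E\Big(\sum_{i\in\text{block}}r_i\Big)^2=O(N^{-1/2}+n_*/N)\to0.
$$
Hence, for each $b$,
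$$
\sum_iW_id_i(b/\sqrt N)=-b^TN^{-1/2}\sum_iW_i\psi_i+\tfrac12b^THb+o_p(1).
$$
The left side is convex in $b$, so the expansion is uniform on compact sets [20]. It follows that $\sqrt N(\hat\beta-\beta_0)=H^{-1}N^{-1/2}\sum_iW_i\psi_i+o_p(1)$. ∎

### A.5 Proof of Theorem 2

Only the first record of each site receives a weight. Let $e_1,\dots,e_q$ be the coordinate vectors.

**Step 1: a configuration with dense subset sums.** We construct points $z_2^\circ,\dots,z_n^\circ\in[-1,1]^q$, an integer $k$, and an integer $K$ with $n^{-C}2^{n/q}\le K\le2^{n/q}$. They will have the property that every point of
$$
\mathcal A=K^{-1}\mathbb Z^q\cap[-3,3)^q
$$
is the sum of a subset of size $k$, and also of a subset of size $k+1$.

Let $K=2^w$, and start with the $qw$ points $2^{-i}e_l$, for $1\le i\le w$ and $1\le l\le q$. Their subset sums enumerate $K^{-1}\mathbb Z^q\cap[0,1)^q$, which we regard as a group modulo $1$. The subsets of some single size cover a fraction at least $1/(qw+1)$ of this group.

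We now use the doubling argument of [15]. If a set $X$ misses a fraction $\theta$ of the group, averaging over $g$ shows that some $X\cup(X+g)$ misses at most $\theta^2$. Add the pair of points $\{0,g\}$, and require subsets to contain exactly one of them. After $s$ steps with $2^s\ge(qw+1)^2$, the whole group is covered. Thus $s=O(\log n)$ steps suffice.

The corresponding real sums lie in $[0,s+1)^q$. For each $l$, add $s+3$ triples $\{-e_l,0,e_l\}$, and require exactly one point from each triple. Every point of $\mathcal A$ is now a subset sum of one fixed size $k$. One further point $0$ gives the size $k+1$. We have used $qw+O(\log n)$ points, so we may take $w=\lfloor(n-C\log n)/q\rfloor$ and set the remaining points to $0$.

Let $\mathcal E$ be the event that $\|z_i-z_i^\circ\|_\infty\le1/(nK)$ for all $i\ge2$. Then
$$
P(\mathcal E)\ge\{c_0(nK)^{-q}\}^{n-1}\ge e^{-Cn^2}.
$$
For $a\in\mathcal A$, fix subsets $S_a$ and $S_a'$ of sizes $k$ and $k+1$ that represent $a$. On $\mathcal E$, the actual sums $s_a=\sum_{i\in S_a}z_i$ and $s_a'=\sum_{i\in S_a'}z_i$ are within sup-distance $1/K$ of $a$.

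**Step 2: quadrature.** Let $g$ be a real trigonometric polynomial with period $6$ and degree at most $K'=\lfloor cK\rfloor$ in each variable. Bernstein's inequality gives $\|\partial_lg\|_1\le(\pi K'/3)\|g\|_1$, with norms taken over one period. By Taylor's formula,
$$
\sum_{a\in\mathcal A}\int_{a+[0,1/K)^q}|g(s_a)-g(t)|\,dt\le\sum_{\alpha\ne0}\frac{(2/K)^{|\alpha|}}{\alpha!}\|\partial^\alpha g\|_1\le\tfrac14\|g\|_1
$$
if $c$ is small. Lemma 3 yields $u_a\in[2/3,4/3]$ such that
$$
K^{-q}\sum_au_ag(s_a)=\int_{[-3,3]^q}g
$$
for all such $g$. We choose the solution nearest to the vector of ones. In the same way we obtain $u_a'$ for the points $s_a'$.

**Step 3: the weights.** Let $\ell=\lfloor K'/(2\cosh B)\rfloor$. Let $\omega$ be the density of the sum of $\ell$ independent uniform vectors on $[-1/\ell,1/\ell]^q$. On $\mathcal E$, define
$$
\kappa(S_a,Z)=u_a\,\omega(s_a),\qquad h(S_a',Z,z)=u_a'\,\omega(s_a'-z).
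$$
Set both functions to zero in all other cases.

Write $\gamma=(\gamma_0,\gamma')$ and $g_z(t)=\omega(t-z)e^{-\gamma'^T(t-z)}$. This function is supported in $[-2,2]^q$, and $\int g_z=\int g_0\ge e^{-qB}$. The Fourier coefficient of its periodic extension at $\lambda\in\mathbb Z^q$ has modulus
$$
6^{-q}\prod_{l=1}^q\Big|\frac{\sinh(\theta_l/\ell)}{\theta_l/\ell}\Big|^\ell,\qquad\theta_l=\gamma_l+i\pi\lambda_l/3.
$$
Each factor is at most $e^B$. When $|\lambda_l|>K'$, it is also at most $\{K'/(2|\lambda_l|)\}^\ell$. Summing the tail shows that the extension is uniformly within $CK^{q-1}2^{-\ell}\le Ce^{-cK}$ of a trigonometric polynomial of degree $K'$.

By Step 2, on $\mathcal E$ both sums on the left side of (3) equal
$$
e^{-\gamma_0k}K^q\Big\{\int g_0+O(e^{-cK})\Big\}.
$$
So (3) holds with $\varepsilon=Ce^{-cK}$. Moreover, $0\le W_1\le C\ell^q\le C2^n$, and (2) gives $\bar\kappa_1\ge e^{-Cn}P(\mathcal E)\ge e^{-Cn^2}$. Lemma 4, with $s=C2^n\sqrt M$, completes the proof. ∎

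### A.6 Proof of Theorem 3

We use the following Markov inequality of Erdélyi [21]. If $g(t)=\sum_{j=1}^ka_je^{\lambda_jt}$ has real coefficients and real exponents, and $I$ is a compact interval, then
$$
\sup_I|g'|\le C_I\Big(k^2+\sum_j|\lambda_j|\Big)\sup_I|g|, \tag{10}
$$
where $C_I$ depends only on $I$.

We set the logistic intercept to zero, so that $\gamma\in[-B,B]^q$ and $1/\pi(z,\gamma)=1+e^{-\gamma^Tz}$. Let $\delta=\exp(-C_*n^42^{n/q})$, with $C_*$ to be chosen. No other constant below depends on $\delta$.

**Step 1: a space of full-data laws.** In this proof, let $D$ be the least integer with $(D+1)^q\ge(n+1)^22^n+2$. Then $D\le Cn^22^{n/q}$. Put $a_1=(-1/8,0,\dots,0)$ and $a_2=(1/2,0,\dots,0)$, and define two grids
$$
\mathcal G_i=a_i+(4D)^{-1}\{0,\dots,D\}^q,\qquad i=1,2.
$$
On the space of points $w=(z,v)$, let $\lambda$ be Lebesgue measure plus counting measure on $\mathcal G_1\cup\mathcal G_2$, for each value of $v$. Write $[w]$ for the unit mass at $w$.

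Define the band $\mathcal B=\{v=1,\ 1/4<y\le1/4+\delta\}$. Let $\omega=1/\delta$ on $\mathcal B$ and $\omega=1$ elsewhere. Let $\mathcal M$ be the space of signed measures $f\ll\lambda$, with norm $\|f\|=\int\omega\,d|f|$. Let $\mathcal M_0$ be the common kernel of the two functionals
$$
\ell_s(f)=\int_{\{v=s\}}(\tau-1\{y\le s/4\})\,df,\qquad s=\pm1.
$$

For a grid point $z$, put $e_z=[(z,1)]-[(z,-1)]$. The pair $(\ell_1,\ell_{-1})(e_z)$ equals $(\tau-1,-\tau)$ on $\mathcal G_1$ and $(\tau,-\tau)$ on $\mathcal G_2$. These two vectors are linearly independent. Hence
$$
e_z-e_{a_i}\in\mathcal M_0\quad\text{for }z\in\mathcal G_i, \tag{11}
$$
and there is a projection onto $\mathcal M_0$ of the form
$$
\Pi f=f-\alpha_1(f)e_{a_1}-\alpha_2(f)e_{a_2}.
$$
Here each $\alpha_i$ is integration against a function bounded by $C$. In particular $\|\Pi\|\le C$, and the formula also defines $\Pi[w]$ for every $w$.

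**Step 2: the two hypotheses.** For $s=\pm1$, let $f^\circ$ spread mass $\tau/2$ uniformly over $\{v=s,y\le s/4\}$ and mass $(1-\tau)/2$ uniformly over $\{v=s,y>s/4\}$. Then $f^\circ\in\mathcal M_0$ and $\|f^\circ\|\le2$. Let $\mathcal F$ be the convex set of probability measures $f\in\mathcal M_0$ with $f\ge f^\circ/2$ and $\|f\|\le3$. For $f\in\mathcal F$, define
$$
f^\delta=\frac{f+\tau^{-1}f(\mathcal B)\,[(a_2,1)]}{1+\tau^{-1}f(\mathcal B)}.
$$
Since $f(\mathcal B)\le3\delta$, we have $\|f^\delta-f\|\le C\delta$ and $f^\delta\ge f^\circ/3$.

The conditional quantile model holds under $f$ with $\beta_0=(0,1/4)$. It holds under $f^\delta$ with $\beta_0=(\delta/2,1/4+\delta/2)$. In both cases, the lower bound by $f^\circ/3$ gives Assumption 1(b) and (c) for small $c_0$.

Let $P_{f,\gamma}$ be the law of the $n$ observed records of a site. We claim that the convex hulls of
$$
\{P_{f,\gamma}\}\quad\text{and}\quad\{P_{f^\delta,\gamma}\},\qquad f\in\mathcal F,\ \gamma\in[-B,B]^q,
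$$
are at total variation distance zero.

The claim implies the theorem. Draw the site laws independently from a finite mixture in one hull or the other. The two resulting laws of the data from all $M$ sites can be made arbitrarily close, while their values of $\beta_0$ are $\delta/\sqrt2$ apart. Every estimator therefore errs by at least $\delta/3$ with worst-case probability at least $1/2$.

**Step 3: a separating function.** Suppose the claim is false. All the laws are dominated by one finite measure. Separation in $L^1$ gives a bounded Borel function $\chi$ of the observed records whose mean is nonpositive under every $P_{f,\gamma}$ and positive under every $P_{f^\delta,\gamma}$. We may take $\chi$ symmetric.

Let $T_\gamma(w_1,\dots,w_n)=E_\gamma(\chi\mid w_1,\dots,w_n)$. Extend it by integration to a symmetric $n$-linear form on measures. For $0\le k\le n$, let $A_k$ be the supremum over $\gamma$ of its norm on $\mathcal M^k\times\mathcal M_0^{n-k}$. Then $0<A_n<\infty$. The change of sign gives, for $f\in\mathcal F$,
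$$
|T_\gamma(f,\dots,f)|\le|T_\gamma(f^\delta,\dots,f^\delta)-T_\gamma(f,\dots,f)|\le C^n\delta A_n.
$$
The polarization formula is
$$
T_\gamma(f_1,\dots,f_n)=\frac1{n!}\sum_{S\subset\{1,\dots,n\}}(-1)^{n-|S|}T_\gamma\Big(\sum_{i\in S}f_i,\dots,\sum_{i\in S}f_i\Big).
$$
Since $\mathcal F$ is convex, it extends the bound to arbitrary $f_1,\dots,f_n\in\mathcal F$, with an extra factor $(2e)^n$.

Now let $g\in\mathcal M_0$ have norm one, with Jordan decomposition $g_+-g_-$. Choose a positive measure $r\in\mathcal M$ outside the band, with $\|r\|\le C$ and $\ell_s(r)=-\ell_s(g_+)=-\ell_s(g_-)$ for both $s$. For a large constant $C'$, the measures $g_\pm+r+C'f^\circ$ are bounded multiples of elements of $\mathcal F$, and their difference is $g$. Multilinearity gives
$$
A_0\le C^n\delta A_n. \tag{12}
$$

**Step 4: removing the constraint from one argument.** We prove that
$$
A_{k+1}\le e^{CnD}A_k,\qquad0\le k<n. \tag{13}
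$$
Decompose argument $k+1$ as $\Pi f+\alpha_1(f)e_{a_1}+\alpha_2(f)e_{a_2}$. The first part contributes at most $CA_k$. It remains to bound the form when this argument is $e_{a_i}$. Fix $i\in\{1,2\}$.

Choose points $w_l=(z_l,v_l)$ for $l\ne k+1$. Insert $[w_l]/\omega(w_l)$ in the arguments $l\le k$, and $\Pi[w_l]/\omega(w_l)$ in the arguments $l>k+1$. For $z\in\mathcal G_i$, let $\Psi_z(\gamma)$ be the value of $T_\gamma$ with $e_z$ in argument $k+1$.

The norm of an integral form on a product of copies of $\mathcal M$ is the essential supremum of its kernel divided by the weights $\omega$. So (11) implies that, for almost every $(w_l)$,
$$
|\Psi_z(\gamma)-\Psi_{a_i}(\gamma)|\le C^nA_k\quad\text{for all }z\in\mathcal G_i\text{ and all }\gamma. \tag{14}
$$
Here we first take $\gamma$ in a countable dense set and then use continuity. By the same description of the norm, (13) follows if $\sup_\gamma|\Psi_{a_i}|\le e^{CnD}A_k$ for each such $(w_l)$.

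An incomplete record does not reveal $v$. The terms in which an argument $e_z$ is incomplete therefore cancel, and this argument depends on $\gamma$ only through the factor $\pi(z,\gamma)$. An argument $[w_l]$ contributes $\pi(z_l,\gamma)$ or $\pi(z_l,\gamma)e^{-\gamma^Tz_l}$. Putting all terms over a common denominator gives
$$
\Psi_z(\gamma)=\pi(z,\gamma)\,\Theta(\gamma)\,\Phi_z(\gamma),\qquad\Theta(\gamma)=\pi(a_1,\gamma)^n\pi(a_2,\gamma)^n\prod_{l\ne k+1}\pi(z_l,\gamma),
$$
where $\Phi_z$ lies in the span of the functions
$$
\exp\Big\{-\gamma^T\Big(\sum_{l\in S}z_l+j_1a_1+j_2a_2\Big)\Big\},\qquad k+1\notin S,\quad 0\le j_1,j_2\le n.
$$

This span does not depend on $z$, and its dimension is at most $|\mathcal G_i|-2$. So there are real numbers $b_z$ with
$$
\sum_z|b_z|=1,\qquad\sum_zb_z=0,\qquad\sum_zb_z\Phi_z=0.
$$
The last identity says that $\sum_zb_z(1+e^{-\gamma^Tz})\Psi_z(\gamma)=0$. With (14), it yields
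$$
|\Psi_{a_i}(\gamma)|\,|Q(\gamma)|\le C^nA_k,\qquad Q(\gamma)=\sum_{z\in\mathcal G_i}b_ze^{-\gamma^Tz}. \tag{15}
$$

The exponential sum $\Phi_{a_i}$ has at most $(n+1)^22^n$ terms, with exponents bounded by $3n$ in each coordinate. By (10), its gradient on $[-B,B]^q$ is at most $C^n$ times its supremum. Also $e^{-Cn}\le\pi(a_i,\gamma)\Theta(\gamma)\le1$. Hence there is a cube $\mathcal C\subset[-B,B]^q$ of side $C^{-n}$ on which
$$
|\Psi_{a_i}|\ge e^{-Cn}\sup_\gamma|\Psi_{a_i}|. \tag{16}
$$

The function $e^{\gamma^Ta_i}Q(\gamma)$ is a polynomial of degree at most $D$ in each of the variables $e^{-\gamma_l/(4D)}$. The absolute values of its coefficients sum to one. As $\gamma$ ranges over $\mathcal C$, each variable covers an interval of length at least $C^{-n}/D$ inside $[0,C]$. Lagrange interpolation at $D+1$ equally spaced points in each interval gives
$$
1\le C(D+1)^q(C^nD^2)^{qD}\sup_{\mathcal C}|Q|.
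$$
Since $\log D\le Cn$, we obtain $\sup_{\mathcal C}|Q|\ge e^{-CnD}$. Together with (15) and (16), this proves (13).

**Step 5: conclusion.** Combining (12) and (13),
$$
A_n\le e^{Cn^2D}\delta A_n\le\exp(Cn^42^{n/q})\,\delta A_n.
$$
For large $C_*$, this contradicts $0<A_n<\infty$. The claim in Step 2 follows. ∎
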